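# Group-Relative Policy Gradient with Linear Features: A Sharp Threshold for Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Known global convergence guarantees for policy gradient with shared features rely on extra conditions on the features, on regularization, or on an exploratory sampling policy. We determine when a margin alone is enough. We study unregularized, on-policy, group-relative methods, such as GRPO and pass@$k$ training, for linear autoregressive policies with response length $H$ and token-level margin $\gamma$. Suppose a method needs at least $a$ correct and $b$ incorrect rollouts to make an update. For $\gamma\le 1/2$ and any constant stepsize, it converges almost surely on every instance if $b/a>H(1-\gamma)/(2\gamma)$, and it fails on a two-prompt instance if the inequality is reversed. We also find the threshold for $\gamma>1/2$. For GRPO with $H=1$, the critical margin is $1/3$ at every group size. Finally, over all schedules of stepsizes, advantages and group sizes, the best error exponent compatible with almost sure convergence is $2\gamma/(H(1-\gamma))$, whenever $\gamma\le1/2$ and this number is at most $1$.

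## 1 Introduction

Reinforcement learning with verifiable rewards is now a standard stage of language model training. The common algorithms sample a group of responses to one prompt, then move the policy toward the correct responses and away from the incorrect ones (Shao et al., 2024; Ahmadian et al., 2024; Liu et al., 2025). They can learn from a prompt only while the policy still produces a correct response to it occasionally. Since parameters are shared, progress on one prompt can remove this chance on another (Schaul et al., 2019; Qu et al., 2026).

With tabular parameters, softmax policy gradient converges globally (Agarwal et al., 2021), and for bandits it does so almost surely with any constant stepsize (Mei et al., 2024). With linear features it can fail even when the rewards are realizable (Mei et al., 2023). Positive results therefore add an ingredient: sign conditions on inner products of features (Lin et al., 2025), KL regularization with reference resets (Huang et al., 2026), or samples from a fixed exploratory policy (Mousavi-Hosseini & Erdogdu, 2026). Other analyses of GRPO settle for stationary points (Ge et al., 2026). This leaves the following question open.

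> ***If a linear policy can solve every prompt with a margin, which unregularized on-policy methods are guaranteed to find a solution, and how fast can they do so?***

**Table 1.** Guarantees for unregularized policy gradient with linear features. Here $\kappa_\gamma=(1-\gamma)/(2\gamma)$ for $\gamma\le1/2$; see (3). The first two rows bound errors averaged over iterates. The other rows hold almost surely for the last iterate, and their conditions are necessary except possibly at equality.

| Method | On-policy | Condition | Error |
|---|---|---|---|
| Softmax PG (Lin et al., 2025) | yes | one prompt, ordering and sign conditions | $\widetilde O(1/t)$ |
| PG with exploratory sampling (Mousavi-Hosseini & Erdogdu, 2026) | no | $\gamma>0$ | $\widetilde O(1/t)$ |
| GRPO, Dr. GRPO, RLOO (Theorems 4.1, 4.2) | yes | $H\kappa_\gamma<1$ | $t^{-1+o(1)}$ |
| Pass@$k$ (Theorems 4.1, 4.2) | yes | $H\kappa_\gamma<k$ | $t^{-1/k+o(1)}$ |
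| Any rule of type $(a,b)$ (Theorems 4.1, 4.2) | yes | $H\kappa_\gamma<b/a$ | $t^{-1/b+o(1)}$ |

**Contributions.** We answer the question for all group-relative advantage rules, apart from the case of equality at the threshold. Only two integers matter: the smallest numbers $a$ and $b$ of correct and incorrect rollouts in a group that triggers an update. The stepsize, the sizes of the advantages, the number of prompts and the quality of the base model do not affect the threshold.

In particular, a margin alone makes pass@$k$ training globally convergent once $k>H\kappa_\gamma$. About $H/(2\gamma)$ rollouts per prompt are necessary and sufficient for small $\gamma$. We also show that global convergence has a price. When $H\kappa_\gamma\ge1$, the optimal error exponent over all schedules is exactly $1/(H\kappa_\gamma)$. Lastly, we give a finite-time bound that is independent of the dimension and allows adversarial prompts.

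**Organization.** Section 2 reviews prior work and Section 3 defines the setting. Section 4 states the results and outlines the proofs, and Section 5 discusses limitations. Full proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$, $z^+=\max(z,0)$, $z^-=\max(-z,0)$ and $\sigma(z)=1/(1+e^{-z})$. Norms are Euclidean. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend on the instance and the algorithm, but not on the parameter $w$ or on time.

## 2 Related Work

**Global Convergence of Policy Gradient.** Tabular softmax policy gradient was analyzed by Agarwal et al. (2021) and Mei et al. (2020; 2024). For a single state with linear features, Mei et al. (2023) and Lin et al. (2025) gave sufficient conditions on the features, along with realizable counterexamples. Chung et al. (2021) and Mei et al. (2021) showed that an on-policy method which commits too quickly may stop sampling the optimal action. Our lower bounds use their summability argument, with the commitment caused by progress on a different prompt.

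**Advantage Rules and Interference.** Davis & Recht (2025) observed that popular advantage rules follow, in expectation, the gradient of a monotone transform of each prompt's success probability. Estimators for pass@$k$ were developed by Tang et al. (2025), Walder & Karkhanis (2025) and Chen et al. (2025). Barakat et al. (2026) showed that interference between prompts can make a pass@$k$ step decrease pass@1. Our results concern the limit of training, where pass@$k$ can reach perfect pass@1 on instances that defeat GRPO.

**Gradient Methods on Separable Data.** Comparing the norm of an iterate with its projection on a separator goes back to Novikoff (1962). Wu et al. (2024) introduced a shifted comparator to analyze logistic regression with arbitrary stepsizes. Crawshaw et al. (2025) extended it to Local GD by writing each update as a nonnegative combination of the data and bounding the coefficients. We use such a decomposition in Lemma 4.6 and the shifted comparator in Theorem 4.5. The sharp threshold needs a different argument, based on fluid limits (Dai, 1995) and a chain rule along trajectories like that of Davis et al. (2020).

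The closest works are Mousavi-Hosseini & Erdogdu (2026) and Huang et al. (2026). The first introduced the token-level margin model used here. Its main bounds condition on the sampling policy keeping a given success probability throughout training, and they become unconditional when samples are drawn from a mixture of the base and uniform policies. The second proves polynomial guarantees for softmax linear policies using KL regularization with reference resets. We study the algorithms without either intervention.

## 3 Problem Setup

Prompts are drawn from a distribution $\mu$ with full support on a finite set $\mathcal X$. A response consists of $H$ tokens from a finite vocabulary $\mathcal A$. In a state $s$, which is a prompt together with a prefix, the policy is
$$\pi_w(y\mid s)\propto\pi_0(y\mid s)\exp\langle w,\phi(s,y)\rangle,\qquad w\in\mathbb R^d .$$
The base policy $\pi_0$ is arbitrary with full support, so starting from $w=0$ loses no generality. We normalize the features so that $\|\phi(s,y)-\phi(s,y')\|\le1$.

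A response $\mathbf y$ to $x$ is *correct* if $y_h\in S_{x,h}$ for every $h\in[H]$, where $\emptyset\ne S_{x,h}\subsetneq\mathcal A$. We assume that $\phi$ and $\pi_0$ depend on a correct prefix only through its prompt and length. This is automatic in the two standard cases: a unique correct response, and $H=1$ with any number of correct responses. We call $s=(x,h)$ a *stage*, and define
$$p_s(w)=\pi_w(S_s\mid s),\qquad p_x(w)=\prod_{h=1}^Hp_{x,h}(w),\qquad R(w)=\sum_x\mu(x)p_x(w).$$
Thus $R$ is the expected reward, or pass@1. Let $L$ be the largest value of $\log(1/\pi_0(y\mid s))$ over stages and tokens.

Let $\mathcal V$ be the set of vectors $\phi(s,y)-\phi(s,y')$ with $s$ a stage, $y\in S_s$ and $y'\notin S_s$. An instance has *margin* $\gamma\in(0,1]$ if some unit vector $w_*$ satisfies
$$\langle w_*,v\rangle\ge\gamma\qquad\text{for all }v\in\mathcal V. \tag{1}$$
We call it an $(H,\gamma)$-instance. With $\mathcal K$ the convex cone generated by $\mathcal V$, its *interference* $\kappa$ is the smallest nonnegative number such that
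$$-\langle w,v\rangle\langle w,w_*\rangle\le\kappa\gamma\|w\|^2\qquad\text{for all }w\in\mathcal K,\ v\in\mathcal V. \tag{2}$$
Lemma 4.7 shows that $\kappa\le\kappa_\gamma$, where
$$\kappa_\gamma=\begin{cases}\dfrac{1-\gamma}{2\gamma},&\gamma\le1/2,\\[4pt](1-2\gamma^2)^+,&\gamma\ge1/2.\end{cases}\tag{3}$$

**Algorithm 1: Group-relative policy gradient**

*Input:* group size $G\ge2$, stepsize $\eta>0$, and a rule $c_1,\dots,c_{G-1}\ge0$, not all zero. Set $c_0=c_G=0$ and $w_1=0$. For $t=1,2,\dots$:

1. Draw $x_t\sim\mu$ and $G$ independent responses $\mathbf y^i\sim\pi_{w_t}(\cdot\mid x_t)$. Let $j$ be the number of correct responses.
2. If $c_j=0$, set $w_{t+1}=w_t$. Otherwise the round is *active*, and
$$w_{t+1}=w_t+\eta c_j\Big(\frac1j\sum_{i\text{ correct}}\nabla\log\pi_{w_t}(\mathbf y^i\mid x_t)-\frac1{G-j}\sum_{i\text{ incorrect}}\nabla\log\pi_{w_t}(\mathbf y^i\mid x_t)\Big).$$

This covers every advantage that depends only on a response's reward and on $j$, sums to zero over the group, and is nonnegative on correct responses. The *type* of a rule is $(a,b)$, where
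$$a=\min\{j:c_j>0\},\qquad b=\min\{G-j:c_j>0\}.$$

On-policy GRPO without a KL term has $c_j\propto\sqrt{j(G-j)}$. Dr. GRPO and RLOO have $c_j\propto j(G-j)$. All three have type $(1,1)$.

For $k<G$, the *pass@$k$ rule* $c_j\propto j\binom{G-j}{k}$ has type $(1,k)$. Since $\mathbb E[j\binom{G-j}k]\propto p_x(1-p_x)^k$, Lemma 4.6 shows that its mean update is a constant multiple of the gradient of $1-(1-p_x)^k$.

A method is *globally convergent* for $(H,\gamma)$ if $R(w_t)\to1$ almost surely on every $(H,\gamma)$-instance.

## 4 Convergence Analysis

### 4.1 Statement of Results

The first two theorems locate the threshold. Both hold for every constant stepsize.

**Theorem 4.1.** *Consider an $(H,\gamma)$-instance with interference $\kappa$ and a rule of type $(a,b)$. If $b/a>H\kappa$, and in particular if $b/a>H\kappa_\gamma$, then for every $\eta>0$, almost surely,*
$$1-R(w_t)=t^{-1/b+o(1)}.$$

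**Theorem 4.2.** *Fix a rule with $b/a<H\kappa_\gamma$, a stepsize $\eta>0$ and $\delta\in(0,1)$. There is an $(H,\gamma)$-instance with two prompts, two tokens and $d=2$ on which, with probability at least $1-\delta$, the success probability of one prompt tends to $0$. The instance can be chosen to have a uniform base policy. Alternatively, it can be chosen so that $R(w_t)\to\delta$ on this event.*

**Corollary 4.3.**

*(i) For every group size, GRPO, Dr. GRPO and RLOO are globally convergent if $\gamma>\gamma_H$ and are not if $\gamma<\gamma_H$. Here $\gamma_1=1/3$ and $\gamma_H=\sqrt{(H-1)/(2H)}$ for $H\ge2$.*

*(ii) The smallest group size that admits a globally convergent rule is $\lfloor H\kappa_\gamma\rfloor+2$, except that it may be one less when $H\kappa_\gamma$ is a positive integer.*

In Theorem 4.1, the rules that tolerate more interference also converge more slowly. One might hope to avoid this by annealing $k$ or increasing the stepsize. To examine this, define a *scheduled method* as Algorithm 1 with deterministic group sizes $G_t$ and coefficients $c_{t,j}\ge0$ that vary with $t$. The coefficients absorb the stepsize. They may be random, provided they are drawn in advance and independently of the run. Let $N_t=G_1+\dots+G_t$ count the rollouts.

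**Theorem 4.4.** *Suppose $H\kappa_\gamma\ge1$.*

*(i) There is an $(H,\gamma)$-instance on which every globally convergent scheduled method satisfies, almost surely,*
$$\limsup_{t\to\infty}N_t^{\alpha}\,(1-R(w_t))=\infty\qquad\text{for all }\alpha>\frac1{H\kappa_\gamma}.$$

*(ii) For every $\alpha<1/(H\kappa_\gamma)$, some scheduled method satisfies $1-R(w_t)=O(N_t^{-\alpha})$ almost surely on every $(H,\gamma)$-instance.*

The results so far are asymptotic and concern finite prompt sets. A larger $k$, still of order $H/\gamma$, removes both restrictions.

**Theorem 4.5.** *Let $\mathcal X$ be arbitrary, with (1) holding and $L<\infty$, and let an adaptive adversary choose the prompts. Run the pass@$k$ rule with $G=k+1$, $c_1=1$ and any $\eta>0$. For $T\ge2$ and $\delta\in(0,1/3)$, with probability at least $1-3\delta$,*
$$\frac1T\sum_{t=1}^T\big(1-p_{x_t}(w_t)\big)^k\le C\,T^{-1+\frac{2H}{k\gamma}}\log^2T,$$
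*where $C$ depends only on $H,k,\gamma,L,\eta,\delta$.*

For $k>2H/\gamma$, the average pass@$k$ error therefore vanishes at a polynomial rate. By Jensen's inequality, so does the average pass@1 error.

### 4.2 Proof Overview

Define the margins of the current parameter by
$$m_s(w)=\max_{y\in S_s}\langle w,\phi(s,y)\rangle-\max_{y\notin S_s}\langle w,\phi(s,y)\rangle,\qquad m_x=\min_hm_{x,h},\qquad m=\min_xm_x .$$
These functions are 1-Lipschitz and positively homogeneous, and $m(w)=\langle w,v\rangle$ for some $v\in\mathcal V$. Lemma B.1 gives $1-R(w)\asymp e^{-m(w)^+}$, so our goal is to show that $m(w_t)\to\infty$.

**Structure of an Update.** Updates become rarer during training, but they do not become smaller, so a descent inequality is unavailable for large $\eta$. We use instead that an update is, on average, a nonnegative combination of vectors in $\mathcal V$ whose inner products with $w$ are controlled.

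**Lemma 4.6.** *Let $g_x=\nabla p_x/(p_x(1-p_x))$. Given the current parameter $w$, the prompt $x$ and the count $j$, the update has mean $\eta c_jg_x(w)$ and norm at most $2\eta c_jH$. Moreover, $g_x(w)=\sum_{v\in\mathcal V}\nu_vv$ with $\nu_v\ge0$, $1\le\sum_v\nu_v\le H$, and*
$$\sum_v\nu_v\operatorname{dist}\big(\langle w,v\rangle,[m_x(w),m_x(w)^+]\big)\le H(2L+e^{2L}).$$

Next we ask which prompt causes the update. A prompt with margin $m_x>0$ needs $b$ failures, which has probability about $e^{-bm_x}$. If $m<0$, the worst prompt needs $a$ successes, which has probability at least about $e^{-aHm^-}$. The likeliest event wins, up to lower-order terms. With $\rho=aH/b$, the updates therefore use vectors $v$ for which $\langle w,v\rangle$ is close to the interval
$$I_\rho(w)=\big[m(w),\ m(w)^++\rho\,m(w)^-\big].$$

**Escape Phase.** While $m\le0$, the right endpoint of $I_\rho$ limits the growth of $\|w\|$. Together with (2), it shows that $\|w\|$ grows at most like $\langle w,w_*\rangle^{\rho\kappa}$. A norm cannot grow sublinearly in its own projection, so this phase ends if $\rho\kappa<1$. The worst case of $\kappa$ is a planar computation.

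**Lemma 4.7.** *Every $(H,\gamma)$-instance has $\kappa\le\kappa_\gamma$.*

**Absorption Phase.** Once $m>0$, the interval $I_\rho$ is the single point $m$. The updates then use only vectors that nearly attain the smallest margin, and on a large scale they increase it. The following deterministic lemma combines the two phases.

**Lemma 4.8.** *Let $\rho\ge0$ with $\rho\kappa<1$, and let $0<\lambda_-\le\lambda_+$. Let $W_0=0$ and $W_{n+1}=W_n+\sum_{v\in\mathcal V}\lambda_{n,v}v+\xi_n$. Assume that*

1. *$\lambda_{n,v}\ge0$ and $\lambda_-\le\sum_v\lambda_{n,v}\le\lambda_+$;*
2. *$\|\sum_{i<n}\xi_i\|=o(n)$;*
3. *$\sum_v\lambda_{n,v}\operatorname{dist}(\langle W_n,v\rangle,I_\rho(W_n))=o(n)$.*

*Then, uniformly over $0\le i\le n$,*
$$m(W_n)\ge m(W_i)+\gamma^2\lambda_-(n-i)-o(n).$$

**Lower Bounds.** We take two vectors for which Lemma 4.7 is tight. Each unit of margin gained on the first prompt then costs $\kappa_\gamma$ units on each of the $H$ tokens of the second. If the first prompt is learned too quickly, the chances of updating on the second are summable.

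### 4.3 Comparison to the Tabular and Single-Prompt Cases

If all vectors in $\mathcal V$ have nonnegative inner products, then $\kappa=0$ and every rule converges. This includes one-hot features for stages and tokens. The threshold is therefore caused entirely by shared features.

Theorem 4.1 also covers graded rewards. Let $H=1$ and let $r(x,y)\in[0,1]$ be deterministic. Suppose the features preserve the reward order with margin $\gamma$, meaning that $\langle w_*,\phi(x,y)-\phi(x,y')\rangle\ge\gamma$ whenever $r(x,y)>r(x,y')$. Every finite instance with linear rewards has this property for some $\gamma>0$, including those on which ordinary policy gradient fails (Mei et al., 2023; Lin et al., 2025).

In each round, draw $u$ uniformly from $[0,1]$ and call $y$ correct if $r(x,y)>u$. The pass@$k$ rule then performs stochastic gradient ascent on the best-of-$k$ reward $\mathbb E\max_{i\le k}r(x,y^i)$. Pairs of a prompt and a nontrivial superlevel set form a finite $(1,\gamma)$-instance, and trivial sets cause no updates. So for $k>\kappa_\gamma$ and any stepsize, the policy almost surely concentrates on the optimal responses of every prompt.

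## 5 Discussion

We have found the threshold for global convergence of group-relative policy gradient under a margin, and the best error exponent that global convergence allows.

**Role of the Group Size.** Additional rollouts do not improve the threshold of GRPO, because one failure is still enough to trigger an update on a nearly solved prompt. They improve the threshold only when they are used to ignore such prompts. A symmetric filter that keeps groups with $\ell\le j\le G-\ell$ has type $(\ell,\ell)$, so it slows convergence and leaves the threshold unchanged.

**Limitations.** We do not settle the case $b/a=H\kappa_\gamma$. Theorem 4.1 does not bound the time before its rate takes effect, and the constant in Theorem 4.5 is exponential in the problem parameters. Some exponential dependence on $H$ is unavoidable without assumptions on the base model (Mousavi-Hosseini & Erdogdu, 2026). Theorem 4.4(i) concerns schedules fixed in advance that converge with probability one. It does not constrain methods that accept a small failure probability or react to unsolved prompts.

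**Future Extensions.** Advantages that do not sum to zero also update on groups with no correct response, and the resulting noise may provide exploration. It would be useful to find their threshold, as well as that of methods that take several clipped steps on each group.

## A Proofs of Main Results

Lemmas 4.6 and 4.7 are proved in Appendix B.

### A.1 Proof of Theorem 4.1

**Proof of Lemma 4.8.** Suppose the conclusion fails. Then there are $\epsilon>0$, infinitely many $N$, and indices $i_N\le N$ with
$$m(W_N)\le m(W_{i_N})+\gamma^2\lambda_-(N-i_N)-\epsilon N. \tag{4}$$

*Step 1: a limiting path.* For $\tau\in[0,1]$, put $\lambda^N_v(\tau)=\lambda_{\lfloor N\tau\rfloor,v}$ and $\omega^N(\tau)=W_{\lfloor N\tau\rfloor}/N$. Pass to a subsequence along which $i_N/N\to\tau_1$ and each $\lambda_v^N$ converges weakly in $L^2[0,1]$ to some $\lambda_v$. Almost everywhere, $\lambda_v\ge0$ and $\Lambda:=\sum_v\lambda_v\in[\lambda_-,\lambda_+]$.

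By assumption 2, $\omega^N(\tau)$ differs from $\int_0^\tau\sum_v\lambda^N_vv$ by $o(1)$, uniformly in $\tau$. These integrals are $\lambda_+$-Lipschitz and converge pointwise. Hence $\omega^N$ converges uniformly to
$$\omega(\tau)=\int_0^\tau\sum_v\lambda_v(r)\,v\,dr\in\mathcal K .$$

The function $D_v(w)=\operatorname{dist}(\langle w,v\rangle,I_\rho(w))$ is Lipschitz and positively homogeneous. By assumption 3,
$$\int_0^1\lambda_vD_v(\omega)=\lim_N\int_0^1\lambda^N_vD_v(\omega^N)=\lim_N\frac1{N^2}\sum_{n<N}\lambda_{n,v}D_v(W_n)=0.$$
So for almost every $\tau$,
$$\lambda_v(\tau)>0\quad\Longrightarrow\quad\langle\omega(\tau),v\rangle\in I_\rho(\omega(\tau)). \tag{5}$$
Let $f=m(\omega)$ and $\psi=\langle\omega,w_*\rangle$. Both are Lipschitz, and (1) gives $\|\dot\omega\|\ge\dot\psi\ge\gamma\Lambda$ almost everywhere.

*Step 2: absorption.* The derivative of a Lipschitz function vanishes almost everywhere on its zero set. We apply this to the finitely many functions $f-\langle\omega,v\rangle$. Where $f>0$, we have $I_\rho(\omega)=\{f\}$. By (5), at almost every such time, $\dot f=\langle\dot\omega,v\rangle$ for every $v$ with $\lambda_v>0$. Multiplying by $\lambda_v$ and summing gives $\Lambda\dot f=\|\dot\omega\|^2\ge\gamma^2\Lambda^2$. Therefore
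$$\dot f\ge\gamma^2\lambda_-\qquad\text{almost everywhere on }\{f>0\}. \tag{6}$$
In particular, once $f$ is positive it stays positive.

*Step 3: escape.* Suppose $f(\tau_0)\le0$ for some $\tau_0>0$. By Step 2, $f\le0$ on all of $(0,\tau_0]$. On this interval $\psi>0$. Since $f(\tau)=\langle\omega(\tau),v\rangle$ for some $v\in\mathcal V$, inequality (2) gives $f^-\le\kappa\gamma\|\omega\|^2/\psi$. By (5), almost everywhere,
$$\langle\omega,\dot\omega\rangle=\sum_v\lambda_v\langle\omega,v\rangle\le\Lambda\rho f^-\le\rho\kappa\,\|\omega\|^2\,\frac{\dot\psi}{\psi}.$$
This says that $\frac{d}{d\tau}\log\|\omega\|\le\rho\kappa\frac d{d\tau}\log\psi$. So $\|\omega\|/\psi^{\rho\kappa}$ is positive and nonincreasing on $(0,\tau_0]$.

On the other hand, $\|\omega(\tau)\|\le\int_0^\tau\Lambda\le\psi(\tau)/\gamma$. The same ratio is therefore at most $\psi^{1-\rho\kappa}/\gamma$, which tends to $0$ as $\tau\downarrow0$. This is a contradiction.

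Thus $f>0$ on $(0,1]$, and (6) gives $f(1)\ge f(\tau_1)+\gamma^2\lambda_-(1-\tau_1)$. This contradicts the limit of (4) divided by $N$. ∎

**Proof of Theorem 4.1.**

*Step 1: which prompt is updated.* At parameter $w$, a round has prompt $x$ and count $j$ with probability
$$Q(x,j)=\mu(x)\binom Gjp_x^j(1-p_x)^{G-j}.$$
By Lemma B.1(d),
$$Q(x,j)\lesssim e^{-(G-j)m_x^+},\qquad\max_xQ(x,j)\gtrsim e^{-(G-j)m^+-jHm^-}. \tag{7}$$
Let $Z$ be the probability that the round is active. Taking $j=G-b$ when $m\ge0$ and $j=a$ when $m<0$ gives
$$e^{-bm^+-aHm^-}\lesssim Z\lesssim e^{-bm^+}. \tag{8}$$

Since $Z>0$ and the parameter is constant between active rounds, there are almost surely infinitely many active rounds. Index them by $n=0,1,\dots$, and let $W_n$, $X_n$ and $J_n$ be the parameter, prompt and count in active round $n$.

Given the past, $(X_n,J_n)$ has law $Q/Z$ on the active pairs. So $Q(X_n,J_n)<Z/n^2$ has probability at most $|\mathcal X|G/n^2$. By the Borel–Cantelli lemma, almost surely,
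$$Q(X_n,J_n)\ge Z/n^2\qquad\text{for all large }n. \tag{9}$$
Set $\rho=aH/b$. Combining (7), (8), (9) and $G-J_n\ge b$ gives
$$m_{X_n}(W_n)^+\le m(W_n)^++\rho\,m(W_n)^-+O(\log n). \tag{10}$$

*Step 2: growth of the margin.* Write $W_{n+1}=W_n+\eta c_{J_n}g_{X_n}(W_n)+\xi_n$, and set $\lambda_{n,v}=\eta c_{J_n}\nu_v$ with $\nu_v$ from Lemma 4.6. We check the assumptions of Lemma 4.8.

Assumption 1 holds because $c_{J_n}$ takes finitely many positive values. The $\xi_n$ are bounded martingale differences, so assumption 2 holds almost surely. By (10) and $m_{X_n}\ge m$, every point of $[m_{X_n},m_{X_n}^+]$ is within $O(\log n)$ of $I_\rho(W_n)$. Lemma 4.6 then gives assumption 3. Finally, $\rho\kappa<1$ by hypothesis.

Let $n_t$ be the number of active rounds before round $t$, and let $M_t=m(w_t)=m(W_{n_t})$. Lemma 4.8 gives, almost surely,
$$M_t\to\infty,\qquad n_t=O(M_t),\qquad\max_{r\le t}M_r\le(1+o(1))M_t. \tag{11}$$

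*Step 3: the rate.* Let $Z_r$ be the value of $Z$ in round $r$, and choose $r_0$ so that $M_r\ge0$ for $r\ge r_0$. By Lemma B.2, $\sum_{r<t}Z_r=(1+o(1))n_t$. Using (8) and (11),
$$(t-r_0)\,e^{-b(1+o(1))M_t}\lesssim\sum_{r<t}Z_r=O(M_t).$$
Taking logarithms gives $\log t\le(b+o(1))M_t$.

For the other direction, fix $\epsilon>0$. By (8), round $r$ is active with $bM_r\ge(1+\epsilon)\log r$ with probability $O(r^{-1-\epsilon})$. Almost surely this happens only finitely often. For large $t$, let $r<t$ be the last active round. Updates are bounded, so
$$bM_t\le bM_r+O(1)\le(1+\epsilon)\log t+O(1).$$
Hence $M_t=(1/b+o(1))\log t$. The theorem follows from $1-R(w_t)\asymp e^{-M_t^+}$. ∎

### A.2 Proofs of Theorem 4.2 and Corollary 4.3

**The instance.** Assume $\kappa_\gamma>0$. Let $w_*=(1,0)$ and
$$v_2=\big(\gamma,-\sqrt{1-\gamma^2}\big),\qquad v_1=\begin{cases}\Big(\gamma,\ \gamma\sqrt{\tfrac{1+\gamma}{1-\gamma}}\Big),&\gamma\le1/2,\\[4pt]\big(\gamma,\ \sqrt{1-\gamma^2}\big),&\gamma>1/2.\end{cases}$$
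In the first case, $\|v_1\|^2=2\gamma^2/(1-\gamma)\le1$ and $\langle v_1,v_2\rangle=-\gamma$. In the second, $\|v_1\|=1$ and $\langle v_1,v_2\rangle=2\gamma^2-1$. In both cases,
$$\langle v_1,v_2\rangle=-\kappa_\gamma\|v_1\|^2. \tag{12}$$

The prompts are $1$ and $2$, with probabilities $\mu_1$ and $\mu_2$. The vocabulary is $\{0,1\}$, and the only correct response is the string of ones. At every stage of prompt $x$, token $1$ has feature $v_x$ and token $0$ has feature $0$. All features after an incorrect token are zero. The base policy is uniform, except that token $1$ has log-odds $-B\le0$ at the stages of prompt $2$. This is an $(H,\gamma)$-instance.

Let $q$ be the probability of token $1$ at the stages of prompt $x$. The correct response has score $\nabla\log\pi_w=H(1-q)v_x$. A response whose first error is at position $h$ has score $((h-1)(1-q)-q)v_x$. The difference is $(1+(H-h)(1-q))v_x$. So an active round on prompt $x$ adds a multiple of $v_x$, with coefficient at least $\eta c_j$.

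Until the first active round on prompt $2$, the iterate is thus a nonnegative multiple of $v_1$. With $\zeta=\langle w,v_1\rangle\ge0$, equation (12) gives
$$p_1=\sigma(\zeta)^H\ge2^{-H},\qquad1-p_1\ge\tfrac12e^{-\zeta},\qquad p_2=\sigma(-B-\kappa_\gamma\zeta)^H\le e^{-H(B+\kappa_\gamma\zeta)}. \tag{13}$$

**Proof of Theorem 4.2.** By (13), a round is active on prompt $1$ with probability at least
$$\mu_1p_1^{G-b}(1-p_1)^b\ge\mu_12^{-GH}e^{-b\zeta}.$$
It is active on prompt $2$ with probability at most $\mu_22^Gp_2^a$.

Suppose the first $n$ active rounds were all on prompt $1$. Then $\zeta\ge n\zeta_0$, where $\zeta_0=\eta\|v_1\|^2\min\{c_j:c_j>0\}$. Since $aH\kappa_\gamma>b$, the next active round is on prompt $2$ with probability at most
$$\frac{\mu_2}{\mu_1}\,2^{G+GH}e^{-aHB}\,e^{-(aH\kappa_\gamma-b)\zeta_0n}.$$
Summing over $n\ge0$, prompt $2$ is ever active with probability at most $C_0(\mu_2/\mu_1)e^{-aHB}$, where $C_0$ does not depend on $\mu$ or $B$.

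We can make this at most $\delta$ by taking $B=0$ and $\mu_2$ small, or by taking $\mu_1=\delta$ and $B$ large. If prompt $2$ is never active, then almost surely $\zeta\to\infty$. So $p_2\to0$ and $R\to\mu_1$. ∎

**Proof of Corollary 4.3.** For (i), the rules have $b/a=1$, and $\gamma_H$ is the solution of $H\kappa_\gamma=1$. For (ii), every rule has $b/a\le G-1$, and the pass@$(G-1)$ rule attains this value. Both parts now follow from Theorems 4.1 and 4.2. ∎

### A.3 Proof of Theorem 4.4

**Part (i).** Let $\mathcal I$ be the instance of Appendix A.2 with $B=0$ and $\mu_1=\mu_2=1/2$. Let $\mathcal I'$ be the same instance with $v_2$ replaced by $v_2'=v_2+\kappa_\gamma v_1$. By (12), $v_2'$ is the projection of $v_2$ onto $v_1^\perp$. So $\|v_2'\|\le1$, and also $\langle w_*,v_2'\rangle\ge\gamma$. Hence $\mathcal I'$ is an $(H,\gamma)$-instance. We prove the claim for $\mathcal I'$.

Run the method on both instances with the same coefficients, the same prompts, and the same randomness for the rollouts on prompt $1$. Let $\mathcal G$ be the $\sigma$-field generated by this shared randomness. Let $w_t'$ be the iterates on $\mathcal I'$, and put $\zeta_t=\langle w'_t,v_1\rangle$. On $\mathcal I'$, updates from prompt $2$ are orthogonal to $v_1$. So the sequence $(\zeta_t)$ is nonnegative and $\mathcal G$-measurable.

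Let $\mathcal E$ be the event that the run on $\mathcal I$ never samples a correct response to prompt $2$. Until it samples one, its iterate equals $\zeta_tv_1/\|v_1\|^2$. Using (13) and $1-z\ge e^{-2z}$ on $[0,1/2]$,
$$\Pr(\mathcal E\mid\mathcal G)=\prod_{t:\,x_t=2}\big(1-\sigma(-\kappa_\gamma\zeta_t)^H\big)^{G_t}\ge\exp\Big(-2\sum_tG_te^{-H\kappa_\gamma\zeta_t}\Big).$$
On $\mathcal E$, the expected reward on $\mathcal I$ never exceeds $3/4$. Global convergence therefore forces $\Pr(\mathcal E)=0$, so the last sum is almost surely infinite.

On $\mathcal I'$ we have $1-R(w_t')\ge e^{-\zeta_t}/4$. Hence
$$\sum_tG_t\,(1-R(w_t'))^{H\kappa_\gamma}=\infty\qquad\text{almost surely.}$$
For every $\epsilon>0$, comparison with an integral gives $\sum_tG_tN_t^{-1-\epsilon}<\infty$. So $1-R(w'_t)=O(N_t^{-\alpha})$ is impossible when $\alpha H\kappa_\gamma>1$.

**Part (ii).** Choose a real number $b>H\kappa_\gamma\ge1$ with $\alpha<1/b$. Put $k=\lfloor b\rfloor$ and $\beta=1-k/b\in[0,1)$. Use $G_t=k+2$ and $c_{t,1}=1$. Let the $c_{t,2}$ be independent Bernoulli variables with means $t^{-\beta}$, and set all other coefficients to zero. Fix $\epsilon>0$ small enough that
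$$\rho:=\frac Hk\Big(1-\frac{\beta}{1+\epsilon}\Big)\quad\text{satisfies}\quad\rho\kappa_\gamma<1 .$$
This is possible because $\rho\ge H/b$ and $\rho\to H/b$ as $\epsilon\to0$.

We follow Appendix A.1. In round $t$, the active pairs now have probabilities $Q(x,1)$ and $t^{-\beta}Q(x,2)$. Conditioning also on the time of the $n$-th active round shows that (9) holds for these probabilities. We verify (10) in three cases, writing $x=X_n$ and $t$ for the time of that round.

- If $m\ge0$, compare the realized pair with the likeliest pair that has the same count. Then (7) and (9) give $m_x^+\le m+O(\log n)$.
- If $m<0$ and $J_n=1$, use $Z\gtrsim e^{-Hm^-}$. This gives $(k+1)m_x^+\le Hm^-+O(\log n)$, and $H/(k+1)\le\rho$.
- If $m<0$ and $J_n=2$, the same bound on $Z$ gives $Y:=km_x^++\beta\log t\le Hm^-+O(\log n)$. By (7), round $t$ is active with count $2$ and $Y>(1+\epsilon)\log t$ with probability $O(t^{-1-\epsilon})$. So eventually $\log t\ge Y/(1+\epsilon)$. Then $km_x^+\le(1-\beta/(1+\epsilon))Y$, which gives (10).

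Step 2 of Appendix A.1 applies unchanged and yields (11). For $r_0\le r<t$, we have $Z_r\gtrsim t^{-\beta}e^{-kM_r}$. Lemma B.2 then gives
$$(t-r_0)\,t^{-\beta}e^{-k(1+o(1))M_t}=O(M_t).$$
Since $(1-\beta)/k=1/b$, we obtain $M_t\ge(1/b-o(1))\log t$. Thus $1-R(w_t)\le t^{-1/b+o(1)}$, and $N_t=(k+2)t$. ∎

### A.4 Proof of Theorem 4.5

Lemmas 4.6 and B.1 concern one prompt at a time, so they apply to arbitrary $\mathcal X$. Define
$$\Gamma=22\eta H^2\log\frac1\delta,\qquad U=\frac1\gamma\Big(\frac1k\log\frac{GT}\delta+\log H+L+\Gamma\Big),\qquad u=Uw_* .$$
The term $\Gamma$ is the comparator shift of Wu et al. (2024), enlarged to absorb the sampling noise.

Write $p^{(t)}=p_{x_t}(w_t)$. Given the past and $x_t$, round $t$ is active with probability $P_t=Gp^{(t)}(1-p^{(t)})^k$. Call the round *saturated* if $(1-p^{(t)})^k<\delta/(GT)$. With probability at least $1-\delta$, no saturated round among the first $T$ is active. On that event the algorithm agrees with a modified version that skips saturated rounds. Steps 1 and 2 concern this modified version.

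*Step 1: drift toward the comparator.* Consider an unsaturated round with prompt $x$ and parameter $w$. By (14) below, $g_x=\sum_h\theta_h\nabla z_{x,h}$, where $z_{x,h}$ is the log-odds of $p_{x,h}$ and $\Theta:=\sum_h\theta_h\ge1$. We have
$$z_{x,h}\le\log\frac1{1-p_{x,h}}=\log\frac1{1-p_x}+\log\frac1{\theta_h}.$$
Jensen's inequality gives $\sum_h\theta_h\log(1/\theta_h)\le\Theta\log(H/\Theta)\le\Theta\log H$. By Lemma B.1(b,c) and (1),
$$\langle w-u,g_x(w)\rangle\le\Theta\Big(\log\frac1{1-p_x}+\log H+L-\gamma U\Big)\le-\Gamma .$$

*Step 2: a supermartingale.* Let $\Phi_t=\|w_t-u\|^2+\eta\Gamma n_t$, where $n_t$ counts the updates before round $t$. Then $\Phi_1=U^2$, and $\Phi$ changes only at updates. Suppose $\Phi_t\le4U^2$, and condition on an update $\Delta$ occurring in round $t$. Then
$$\Phi_{t+1}-\Phi_t=2\langle w_t-u,\Delta\rangle+\|\Delta\|^2+\eta\Gamma .$$
The first term has mean at most $-2\eta\Gamma$ and absolute value at most $8\eta HU$. The second is at most $4\eta^2H^2\le\eta\Gamma/2$. With $q=\Gamma/(64\eta H^2U^2)$, Hoeffding's lemma gives
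$$\mathbb E\,e^{q(\Phi_{t+1}-\Phi_t)}\le\exp\big(-q\eta\Gamma/2+32q^2\eta^2H^2U^2\big)=1 .$$
So $e^{q\Phi_t}$, stopped when $\Phi_t$ first exceeds $4U^2$, is a supermartingale. By Ville's inequality, this level is exceeded with probability at most $e^{-3qU^2}\le\delta$.

*Step 3: conclusion.* We return to the original algorithm. With probability at least $1-2\delta$, we have $\|w_t-u\|\le2U$ for all $t\le T$, and $n_{T+1}\le4U^2/(\eta\Gamma)$. On this event, every stage satisfies
$$z_s(w_t)\ge m_s(u)-2U-L\ge\gamma U-L-2U\ge-2U .$$
Hence $p^{(t)}\ge2^{-H}e^{-2HU}$.

Next, $1-(1-e^{-1})P_t\le e^{-P_t/2}$ implies $\mathbb E\exp(\frac12\sum_{t\le T}P_t-n_{T+1})\le1$. So with probability at least $1-\delta$,
$$\sum_{t\le T}P_t\le2n_{T+1}+2\log(1/\delta).$$
On the intersection of these events, since $G\ge2$,
$$\sum_{t=1}^T(1-p^{(t)})^k=\sum_{t=1}^T\frac{P_t}{Gp^{(t)}}\le2^He^{2HU}\Big(\frac{4U^2}{\eta\Gamma}+\log\frac1\delta\Big).$$
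Substituting the value of $U$ completes the proof. ∎

## B Auxiliary Lemmas

**Lemma B.1.** *Let $z_s=\log\frac{p_s}{1-p_s}$. For every $w$, stage $s$ and prompt $x$:*

*(a) $|z_s-m_s|\le L$.*

*(b) $\nabla z_s=\mathbb EV$ for a random vector $V\in\mathcal V$ with $\mathbb E|\langle w,V\rangle-m_s|\le2L$.*

*(c) $\langle w,\nabla z_s\rangle\le z_s+L$.*

*(d) $\frac12e^{-L}e^{-m_x^+}\le1-p_x\le He^Le^{-m_x^+}$ and $p_x\ge(2e^L)^{-H}e^{-Hm_x^-}$.*

**Proof.** For a nonempty $A\subseteq\mathcal A$, let $q_A$ be $\pi_w(\cdot\mid s)$ conditioned on $A$. Define
$$M_A=\max_{y\in A}\langle w,\phi(s,y)\rangle,\qquad E_A=\mathbb E_{y\sim q_A}\langle w,\phi(s,y)\rangle,\qquad F_A=\log\sum_{y\in A}\pi_0(y\mid s)e^{\langle w,\phi(s,y)\rangle}.$$
Then
$$M_A-L\le F_A\le E_A\le M_A .$$
The middle inequality holds because $E_A-F_A=\sum_{y\in A}q_A(y)\log\frac{q_A(y)}{\pi_0(y\mid s)}\ge0$.

With $S=S_s$, we have $z_s=F_S-F_{S^c}$ and $m_s=M_S-M_{S^c}$, which gives (a). Differentiating gives $\nabla z_s=\mathbb E[\phi(s,Y)-\phi(s,Y')]$ for $Y\sim q_S$ and $Y'\sim q_{S^c}$. The expected deviation in (b) is at most $(M_S-E_S)+(M_{S^c}-E_{S^c})\le2L$. For (c), $E_S-E_{S^c}\le F_S+L-F_{S^c}$.

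For (d), combine (a) with $\frac12e^{-z^-}\le\sigma(z)\le e^{-z^-}$, the identity $p_x=\prod_hp_{x,h}$, and
$$\max_h(1-p_{x,h})\le1-p_x\le\sum_h(1-p_{x,h}).\qquad∎$$

**Proof of Lemma 4.6.** Each token's score has norm at most $1$, which gives the norm bound. Conditionally on being correct, a response has mean score $\nabla p_x/p_x$. Conditionally on being incorrect, it has mean score $-\nabla p_x/(1-p_x)$. The difference is $g_x$.

Since $\nabla\log p_s=(1-p_s)\nabla z_s$,
$$g_x=\frac{\nabla\log p_x}{1-p_x}=\sum_{h=1}^H\theta_h\nabla z_{x,h},\qquad\theta_h=\frac{1-p_{x,h}}{1-p_x}. \tag{14}$$
We have $0<\theta_h\le1$, and the union bound gives $\sum_h\theta_h\ge1$. Let $V_h$ be the random vector of Lemma B.1(b) at stage $(x,h)$, and put $\nu_v=\sum_h\theta_h\Pr(V_h=v)$.

Let $e_h=m_{x,h}^+-m_x^+\ge0$. Since $m_{x,h}\ge m_x$, the distance from $m_{x,h}$ to $[m_x,m_x^+]$ is at most $e_h$. Lemma B.1(a,d) gives $\theta_h\le2e^{2L}\exp(-e_h)$, so $\theta_he_h\le e^{2L}$. The sum in the lemma is therefore at most
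$$\sum_h\theta_h(2L+e_h)\le H(2L+e^{2L}).\qquad∎$$

**Proof of Lemma 4.7.** Let $w=\sum_v\alpha_vv$ be a unit vector with $\alpha_v\ge0$. Then $\sum_v\alpha_v\ge1$, so $\langle w,w_*\rangle\ge\gamma$. Write $\gamma=\cos\varphi$ and $\langle w,w_*\rangle=\cos\vartheta$, with $0\le\vartheta\le\varphi<\pi/2$.

Every $v\in\mathcal V$ has component at least $\cos\varphi$ along $w_*$, and its orthogonal component has norm at most $\sin\varphi$. Hence $\langle w,v\rangle\ge\cos(\vartheta+\varphi)$, and
$$-\langle w,v\rangle\langle w,w_*\rangle\le-\cos\vartheta\cos(\vartheta+\varphi)=-\frac{\gamma+\cos(2\vartheta+\varphi)}2\le\frac{1-\gamma}2 .$$
This proves the claim for $\gamma\le1/2$. If $\gamma\ge1/2$, then $2\vartheta+\varphi\le3\varphi\le\pi$. The middle expression is then largest at $\vartheta=\varphi$, where it equals $\gamma(1-2\gamma^2)$. ∎

**Lemma B.2** (Lévy; see Williams, 1991, Section 12.15). *Let $(\mathcal F_t)$ be a filtration, let $E_t\in\mathcal F_t$, and let $Z_t=\Pr(E_t\mid\mathcal F_{t-1})$. Almost surely on the event that infinitely many $E_t$ occur,*
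$$\frac{\sum_{r\le t}\mathbf 1_{E_r}}{\sum_{r\le t}Z_r}\to1 .$$
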